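# The Worst-Case Error of Supplier Decomposition in Retail Planning with Slack Capacities

Claude

*Autonomous unpublished manuscript*

In the retail planning problem, a supplier can deliver a product to a demand zone only after one setup is paid for the product and another for the zone. We ask how far a lower bound obtained by decomposing by supplier can fall below the optimal cost, given $m$ suppliers and any number of products and zones. We assume that capacities are slack and that there are no minimum throughputs. Costs are arbitrary and nonnegative. We show that the worst-case ratio of the optimal cost to the best such bound is $(1-1/\sqrt2)\,m+O(\sqrt{m\log m})$, and we give a randomized heuristic with this guarantee in expectation. The best previous guarantee in terms of $m$ has leading term $m/2$. If each delivery needs a fixed number $r$ of setups, the leading term is $m/(2+2/\sqrt r)$. Under the Unique Games Conjecture, for each fixed $m\ge6$ it is NP-hard to approximate the retail planning problem within any factor below $\lfloor m/2\rfloor/2$.

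*Key words:* retailing; facility location; Lagrangian decomposition; integrality gap; approximation algorithms

## 1. Introduction

A chain that sells private-label goods may have thousands of products and stores but a much shorter list of suppliers. Before a supplier can ship a product to a store, the product must be set up in its plant and a shipping lane must be opened. The first setup is shared by all stores, and the second by all products. Georgiadis and Rajaram (2013) combine these crossing setups with supplier choice and newsvendor inventory costs in the retail planning problem (RPP). They assess their heuristics against a Lagrangian bound that treats each supplier separately, and they give an error estimate for it that depends on the data of the instance.

We ask what the length of the supplier list alone guarantees. With $m$ suppliers, how large can the ratio between the optimal cost and the *best* bound obtainable by such a decomposition be? If capacities bind, the ratio is unbounded already for $m=2$, as a standard example shows (section 3.1). We therefore assume slack capacities and no minimum throughputs, which isolates the effect of the setups.

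We determine the leading term. Suppose that each delivery needs $r$ setups, so that $r=2$ in the RPP, and let

$$\gamma_r=\frac{1}{2+2/\sqrt r}.$$

The worst-case ratio is at least $\gamma_r m$ for every $m$, and at most $\gamma_r m+O(r\sqrt{m\log m})$ for $m\ge 2$. For the RPP the constant is $\gamma_2=1-1/\sqrt2\approx0.293$. The upper bound comes from a polynomial-time randomized heuristic. We also show that, under the Unique Games Conjecture, approximating the RPP with a constant below $1/4$ is NP-hard.

Two insights follow, both about the worst case. First, a second kind of setup raises the constant only from $0.25$ to $0.293$, and no number of setups raises it above $0.5$. Second, the increase is caused by suppliers that charge for both products and lanes. If each supplier charges for only one of the two, the constant is again $1/4$.

Our problem is a case of facility location with submodular facility costs. With $n$ product–zone pairs, Svitkina and Tardos (2010) give a $(1+\ln n)$-approximation, and Chekuri and Ene (2011) obtain the same bound on the integrality gap. Better bounds in $n$ are known under metric and homogeneity or ordering assumptions (Shmoys et al. 2004, Elmachtoub et al. 2026), which we do not make. The closest work is Mizutani (2025), who proves that the gap with $k$ monotone submodular cost functions is at most $k/2$, and that this is tight. If not stocking is counted as one more supplier, this gives $(m+1)/2$ for our problem. That result extends the bound of Lovász (1975) for covers of multipartite hypergraphs, which Aharoni et al. (1996) showed to be tight. At the other extreme, Balas (1984) proved that set covering with $m$ sets has worst-case gap $\lfloor\frac{m+1}2\rfloor\lceil\frac{m+1}2\rceil/m\approx m/4$. The constants $\gamma_r$ run from Balas's $1/4$ at $r=1$ to Lovász's $1/2$ as $r\to\infty$. To our knowledge, none of the intermediate values was known.

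Section 2 states the model. Section 3 identifies the best decomposition bound and constructs instances on which it is weak. Section 4 presents the heuristic, section 5 proves the hardness result, and section 6 concludes.

## 2. Model Formulation

We use the notation of Georgiadis and Rajaram (2013).

**Indices:** suppliers $i\in I$, with $|I|=m$; zones $j\in J$; products $k\in K$. A pair $\omega=(j,k)$ is a *market*.

**Parameters:**

- $f_i,\ d_{ik},\ e_{ij}$: costs of choosing supplier $i$, setting up product $k$ there, and opening its lane to zone $j$.
- $c_{i\omega}$: unit cost of supplying market $\omega$ from $i$.
- $U_i,\ \alpha_{i\omega}>0$: capacity of $i$, and capacity used per unit shipped to $\omega$.
- $S_\omega(y)=\mathbb E[h_\omega(y-D_\omega)^++p_\omega(D_\omega-y)^+]$: expected overstock and understock cost when $y$ units face the random demand $D_\omega$.

**Decision variables:** quantities $x_{i\omega}\ge0$, and binary decisions on suppliers, product setups, and lanes.

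A positive quantity $x_{i(j,k)}$ requires paying $f_i$, $d_{ik}$, and $e_{ij}$, each of which is paid at most once. Shipments must satisfy $\sum_\omega\alpha_{i\omega}x_{i\omega}\le U_i$. The RPP minimizes the fixed costs plus $\sum_{i,\omega}c_{i\omega}x_{i\omega}+\sum_\omega S_\omega(\sum_ix_{i\omega})$. We write $Z_P$ for its optimal value. All costs are nonnegative. Let

$$g_{i\omega}=\min_{y\ge0}\{c_{i\omega}y+S_\omega(y)\},\qquad g_{0\omega}=S_\omega(0),$$

and assume that the minimum is attained at some $y_{i\omega}$. We treat these newsvendor values as input data.

We say that **capacities are slack** if there are no minimum throughputs and $\sum_\omega\alpha_{i\omega}y_{i\omega}\le U_i$ for every $i$. In any solution, a stocked market costs at least $g_{i\omega}$, where $i$ is its source with the lowest unit cost. With slack capacities it is feasible to order exactly $y_{i\omega}$ from that source. Each market therefore picks a single supplier, or picks option $0$ and is not stocked.

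It is convenient to generalize slightly. There is a finite set of *classes*, and each market $\omega$ belongs to a set $C(\omega)$ of $r$ classes. Supplier $i$ pays $d_{is}$ to set up class $s$, and it can serve $\omega$ only if it is chosen and has set up every class in $C(\omega)$. In the RPP the classes are the products and the zones, and $C(j,k)=\{j,k\}$. Then $Z_P$ is the optimal value of the binary version of

$$\text{(LP)}\qquad Z_{LP}=\min\ \sum_if_iz_i+\sum_{i,s}d_{is}w_{is}+\sum_\omega\sum_{i\in I\cup\{0\}}g_{i\omega}\xi_{i\omega}$$

subject to nonnegativity and

$$\sum_{i\in I\cup\{0\}}\xi_{i\omega}=1\quad\forall\omega, \tag{1}$$

$$\xi_{i\omega}\le w_{is}\quad\forall i\in I,\ \omega,\ s\in C(\omega),\qquad\quad w_{is}\le z_i\le1\quad\forall i\in I,\ s. \tag{2}$$

Let $G_r(m)$ be the least $G$ such that $Z_P\le G\,Z_{LP}$ on all instances with $m$ suppliers and $r$ classes per market. Define $G_{RPP}(m)$ in the same way over RPP instances with slack capacities, so that $G_{RPP}(m)\le G_2(m)$. For fixed $r$ we write

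$$\gamma=\gamma_r,\qquad\beta=2\gamma,\qquad\text{so that}\quad(1-\beta)^2=\beta^2/r. \tag{3}$$

## 3. Decomposition and Lower Bounds

### 3.1. The Best Decomposition Bound

Suppose that market $\omega$ pays supplier $i$ the amount $\pi_{i\omega}(x)$ for $x$ units, where $\pi_{i\omega}$ is an arbitrary real function. Let each supplier minimize its fixed and variable costs less its receipts, subject to its own constraints. Let each market minimize $\sum_i\pi_{i\omega}(x_{i\omega})+S_\omega(\sum_ix_{i\omega})$ over $x\ge0$. The sum $L(\pi)$ of these infima is a lower bound on $Z_P$. The bound of Georgiadis and Rajaram (2013) is the case $\pi_{i\omega}(x)=\lambda_\omega x$.

The following proposition is a standard duality argument (cf. Geoffrion 1974, Guignard and Kim 1987). It shows that $G_{RPP}(m)$ is the quantity we want.

**Proposition 1.** *If capacities are slack, then $\max_\pi L(\pi)=Z_{LP}$.*

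*Proof.* Let $(z,w,\xi)$ solve (LP). Supplier $i$ draws $\theta$ uniformly from $[0,1]$. It is chosen if $z_i\ge\theta$, sets up $s$ if $w_{is}\ge\theta$, and ships $y_{i\omega}$ to $\omega$ if $\xi_{i\omega}\ge\theta$. This plan is feasible by (2) and slackness. Market $\omega$ orders $y_{i\omega}$ from $i$ alone with probability $\xi_{i\omega}$, and orders nothing with probability $\xi_{0\omega}$. Expected payments cancel, and the remaining expected costs sum to $Z_{LP}$. Hence $L(\pi)\le Z_{LP}$ for all $\pi$.

Conversely, let $\lambda$ be optimal multipliers for (1). Then $\lambda_\omega\le g_{0\omega}$ and $Z_{LP}=\sum_\omega\lambda_\omega+\sum_iM_i$, where $M_i$ is the minimum of

$$f_iz_i+\sum_sd_{is}w_{is}-\sum_\omega(\lambda_\omega-g_{i\omega})^+\xi_{i\omega}$$

over nonnegative solutions of (2). Take $\pi_{i\omega}(x)=c_{i\omega}x+(\lambda_\omega-g_{i\omega})^+\mathbf 1\{x>0\}$. The value of supplier $i$ is then at least $M_i$. A market that orders nothing pays $g_{0\omega}\ge\lambda_\omega$. A market whose source with the lowest unit cost is $i$ pays at least $g_{i\omega}+(\lambda_\omega-g_{i\omega})^+\ge\lambda_\omega$. Thus $L(\pi)\ge Z_{LP}$. $\square$

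Some assumption on capacities is needed for a guarantee in terms of $m$, as the usual example from capacitated facility location shows (see, e.g., An et al. 2014). Take $n$ markets with unit demand and understock cost $1$. One supplier is free and has capacity $n-1$. A second has fixed cost $1$, no other costs, and capacity $n$. Then $Z_P=1$. Let the first supplier skip a random market, and let the second serve all markets with probability $1/n$. The cancellation argument above gives $L(\pi)\le1/n$ for every $\pi$.

### 3.2. Instances with a Large Error

In a *covering instance*, $f=0$ and each market has a nonempty *list* of suppliers. Listed suppliers have $g_{i\omega}=0$, and all other options, including option $0$, are forbidden. Giving the forbidden options a cost equal to the sum of all setup costs leaves $Z_P$ unchanged and cannot increase $Z_{LP}$. It is therefore enough to find covering instances with a large ratio.

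Fix $N\ge1$ and put $\rho=1-1/r$, with $0^0=1$. Let $\mu$ be the distribution on the *levels* $\{0,\dots,N\}$ with tails $\mu\{n,\dots,N\}=\rho^n$. Thus $\mu_n=\rho^n/r$ for $n<N$. Define

$$a_n=1-\beta^{n+1},\quad\Delta_n=\beta^n(1-\beta)\quad(n<N),\qquad a_N=1,\quad\Delta_N=0.$$

The sequence $a_n$ is increasing, and $\Delta_0+\dots+\Delta_n\le a_n$.

In our instances a class is described by a vector of $m$ levels. Given any solution that saves too much setup cost, we must find $r$ classes whose missing setups together leave a market unserved. We do so by coupling each of the $r$ classes to a common random object. For one supplier this object is a pair $H=(O,B)$, where the *owner* $O$ is uniform on $\{1,\dots,r\}$, the *base level* $B$ has law $\mu$, and the two are independent.

**Lemma 1.** *Fix $t\in\{1,\dots,r\}$. Let $(Y,X)$ be any random pair with $Y\sim\mu$ and $X\in\{0,1\}$. There is a coupling of $(Y,X)$ with $H$ such that*

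*(a) $Y\ge B$ whenever $O\ne t$;*

*(b) $\mathbb E\big[\mathbf 1\{O=t\}\,X\,a_{\min(Y,B)}\big]\ge\mathbb E[X\Delta_Y]$.*

*Proof.* First suppose that $X=\mathbf 1\{Y\in Q\}$ for a fixed set $Q$ of levels. We construct $Y$ from $H$. On the event $O=t$, let $Y$ be the largest element of $Q$ not exceeding $B$, or $0$ if there is none. Put $\sigma_n=\Pr(O=t,\,Y=n)$. Since $Y\le B$ on this event,

$$\sigma_n+\dots+\sigma_N\le\Pr(O=t,\,B\ge n)=\rho^n/r\le\mu_n.$$

Hence $\mu-\sigma$ is a nonnegative measure of total mass $\rho=\Pr(O\ne t)$. Its mass on $\{n,\dots,N\}$ is at least

$$\rho^n-\rho^n/r=\Pr(O\ne t,\,B\ge n).$$

By the monotone coupling, we can define $Y$ on the event $O\ne t$ so that it is distributed according to $\mu-\sigma$ and satisfies $Y\ge B$. Then $Y\sim\mu$ and (a) holds.

On the event $O=t$ we have $Xa_{\min(Y,B)}\ge\sum_{n\in Q,\,n\le B}\Delta_n$. The left side of (b) is therefore at least

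$$\sum_{n\in Q}\Delta_n\rho^n/r=\sum_{n\in Q}\Delta_n\mu_n=\mathbb E[X\Delta_Y],$$

where the first equality uses $\Delta_N=0$.

For a general pair, draw $Q$ at random, including each level $n$ with probability $\Pr(X=1\mid Y=n)$, and then apply the construction to $Q$. The conditional laws of $H$ and of $Y$ do not depend on $Q$. So $H$ and $(Y,\mathbf 1\{Y\in Q\})$ have the required laws, and (a) and (b) hold by averaging. $\square$

With $m$ suppliers, the decision to set up a class at one supplier may depend on all $m$ of its levels. The next lemma shows that this freedom does not help. Building a coupling one coordinate at a time is familiar from Marton (1996). The device of conditioning on past outputs and future inputs is borrowed from information theory (Gel'fand and Pinsker 1980).

**Lemma 2.** *Fix $t$. Let $Y\sim\mu^m$, and let $X_1,\dots,X_m$ be arbitrary $\{0,1\}$-valued functions of $Y$. Then $Y$ can be coupled with independent copies $H_1,\dots,H_m$ of $H$ so that $(Y_i,X_i,H_i)$ satisfies (a) and (b) for every $i$.*

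*Proof.* We generate $H_1,\dots,H_m$ in order. Before step $i$, we maintain that $H_1,\dots,H_{i-1},Y_i,\dots,Y_m$ are independent and have their prescribed laws. This is true for $i=1$.

Let $W=(H_1,\dots,H_{i-1},Y_{i+1},\dots,Y_m)$. Given $W$, the variable $Y_i$ has law $\mu$, so Lemma 1 applies to the conditional law of $(Y_i,X_i)$. Using fresh randomness, draw $H_i$ from its conditional law given $(Y_i,X_i)$ in the resulting coupling.

Given any value of $W$, the variable $H_i$ has the law of $H$. It is thus independent of $W$, which is the invariant for step $i+1$. Properties (a) and (b) hold conditionally on $W$, and hence unconditionally. Later steps do not change the joint law of the variables already generated. $\square$

**Proposition 2.** *For all $m,r\ge1$, we have $G_r(m)\ge\gamma_rm$.*

*Proof.* Put

$$V=\sum_{n<N}\rho^n\Delta_n(1-a_n),\qquad P=\sum_{n<N}\rho^n\Delta_na_n.$$

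We define a covering instance. Its classes are the pairs $(t,u)$ with $t\in\{1,\dots,r\}$ and $u\in\{0,\dots,N\}^I$. Setting up $(t,u)$ at supplier $i$ costs $\mu^m(u)\Delta_{u_i}$. The sum of all setup costs is

$$rm\sum_{n<N}\mu_n\Delta_n=m(P+V).$$

For all vectors $u^1,\dots,u^r$ and every $T\subseteq I$ such that

$$\sum_{i\in T}\min_ta_{u^t_i}\ge mV, \tag{4}$$

there is a market with classes $(1,u^1),\dots,(r,u^r)$ and list $T$.

We first bound $Z_{LP}$. Set $z_i=1$ and $w_{i,(t,u)}=\min\{1,a_{u_i}/(mV)\}$. Divide each market among the suppliers $i\in T$ in proportion to $\min_ta_{u_i^t}$. By (4), this solution satisfies (2). Hence

$$Z_{LP}\le rm\sum_{n<N}\frac{\mu_n\Delta_na_n}{mV}=\frac PV. \tag{5}$$

Next, consider any feasible binary solution. Let $X_i^t(u)=1$ if class $(t,u)$ is *not* set up at $i$, and let $X_i^t(u)=0$ otherwise. For each $t$, apply Lemma 2 to $X^t_1,\dots,X^t_m$. Draw $H_1,\dots,H_m$ once. Given these, draw $Y^1,\dots,Y^r$ independently from their conditional laws in the $r$ couplings. Let

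$$T=\{i:\ X_i^t(Y^t)=1\text{ for some }t\}.$$

No supplier in $T$ has set up all the classes $(t,Y^t)$. Since the solution is feasible, $(Y^1,\dots,Y^r,T)$ never satisfies (4).

If $O_i=t$, then property (a) gives $Y_i^{t'}\ge B_i$ for every $t'\ne t$. Therefore

$$mV>\sum_{i\in T}\min_ta_{Y_i^t}\ \ge\ \sum_i\sum_t\mathbf 1\{O_i=t\}\,X_i^t(Y^t)\,a_{\min(Y_i^t,B_i)}.$$

Taking expectations and using (b),

$$mV>\sum_i\sum_t\mathbb E\big[X_i^t(Y^t)\Delta_{Y_i^t}\big].$$

The right side is exactly the total cost of the setups that the solution omits. Hence $Z_P>m(P+V)-mV=mP$, and (5) gives $Z_P>mV\cdot Z_{LP}$.

Finally, (3) implies $1-\rho\beta^2=1-\beta^2+(1-\beta)^2=2(1-\beta)$. As $N\to\infty$,

$$V=\beta(1-\beta)\sum_{n<N}(\rho\beta^2)^n\ \longrightarrow\ \frac{\beta(1-\beta)}{1-\rho\beta^2}=\frac\beta2=\gamma_r.\qquad\square$$

For $r=2$, several markets of this instance share the same two classes, whereas the RPP has one market per product and zone. The following lemma removes the difference.

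**Lemma 3.** *Fix $m$ and $\varepsilon\in(0,1)$. Consider a covering instance with $r=2$ whose classes are divided into products and zones, with one of each in every market. In polynomial time one can construct an RPP instance with the same suppliers and slack capacities such that*

$$Z'_{LP}\le Z_{LP},\qquad(1-\varepsilon)Z_P\le Z'_P\le Z_P.$$

*Proof.* Let $\delta=\varepsilon2^{-m}$. Color the cells of an $n\times n$ grid independently and uniformly with the $2^m$ subsets of $I$. The probability that some choice of at least $\delta n$ rows and at least $\delta n$ columns misses a color is at most

$$4^n\,2^m(1-2^{-m})^{\delta^2n^2}.$$

This is below $1$ for some $n$ depending only on $m$ and $\varepsilon$. Fix a coloring $\chi$ for which no such choice misses a color.

Replace each class by $n$ copies, each with $1/n$ of its setup costs. Copy $b$ of zone $j$ and copy $b'$ of product $k$ form a market with list $\chi(b,b')$ if the original instance has a market with classes $j,k$ and that list. Otherwise the pair needs no service. Copying a fractional or binary solution shows that $Z'_{LP}\le Z_{LP}$ and $Z'_P\le Z_P$.

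Conversely, take a binary solution of the new instance. Call a set of suppliers *popular* for a class if at least $\delta n$ of its copies are set up at exactly that set. Fewer than $\varepsilon n$ copies use unpopular sets. Give each original class its cheapest popular set. The resulting cost is at most $1/(1-\varepsilon)$ times that of the given solution. For an original market with list $T$, the copies that use the two selected sets span a subgrid containing the color $T$. The market in that cell is served, so the original market is served as well.

It remains to supply newsvendor data. Let $M$ be the sum of all setup costs. Let every demand be uniform on $[0,1]$, with $h_\omega=0$, $\alpha_{i\omega}=1$, and $U_i=|J||K|$. For a pair that needs no service, take $p_\omega=c_{i\omega}=0$. For the other pairs take $p_\omega=2M$, so that $S_\omega(y)=M(1-y)^2$ on $[0,1]$. Set $c_{i\omega}=0$ for listed suppliers and $c_{i\omega}=2M$ for the rest. Listed suppliers then have $g_{i\omega}=0$, every other option costs $M$, and capacities are slack. $\square$

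Proposition 2 and Lemma 3 together give $G_{RPP}(m)\ge(1-1/\sqrt2)\,m$. By Proposition 1, this limits every choice of prices, linear or not.

## 4. Heuristics and Upper Bounds

### 4.1. Screened Threshold Heuristic

Following Lovász (1975), we draw one random threshold per supplier and make the setups whose scaled fractional values exceed it. Smaller scaling factors suffice for a typical market. However, there may be exponentially many markets, and every one must keep an affordable option. We therefore design a test that each class applies to itself, so that *any* $r$ classes that pass are compatible.

For $\theta\in[0,1]$ and $b\ge0$, let

$$\tau(\theta)=\Big(1-\frac{1-\theta}\beta\Big)^+,\qquad\psi(b,\theta)=\frac{\min\{b,\tau(\theta)\}}r+(b-\tau(\theta))^+\,\mathbf 1\{b<\theta\}.$$

**Lemma 4.** *The function $\psi$ takes values in $[0,1]$ and has two further properties.*

*(a) If $\min_tb_t<\theta$, then $\min_tb_t\le\sum_{t=1}^r\psi(b_t,\theta)$.*

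*(b) If $\theta$ is uniform on $[0,1]$, then $\mathbb E\,\psi(b,\theta)\le\gamma/r$ for every $b\ge0$.*

*Proof.* Write $\tau=\tau(\theta)$. If $b\ge\theta$, then $\psi\le\tau\le1$. If $b<\theta$, then $\psi\le b<1$.

For (a), let $y=\min_tb_t$. Then

$$y=\min\{y,\tau\}+(y-\tau)^+\le\frac1r\sum_t\min\{b_t,\tau\}+(y-\tau)^+.$$

Since $y<\theta$, the last term appears in $\psi(b_t,\theta)$ for a minimizing index $t$.

For (b), we may assume $b\le1$, because $\psi(b,\theta)=\psi(1,\theta)$ for $b\ge1$. Put $v=1-b$. Since $\Pr(\tau>y)=\beta(1-y)$ for $y\in[0,1]$,

$$\mathbb E\min\{b,\tau\}=\frac{\beta(1-v^2)}2.$$

Using $\tau\ge1-(1-\theta)/\beta$, substituting $y=1-\theta$, and applying (3),

$$\mathbb E\big[(b-\tau)^+\mathbf 1\{b<\theta\}\big]\le\int_0^v\Big(\frac y\beta-v\Big)^+dy=\frac{v^2(1-\beta)^2}{2\beta}=\frac{\beta v^2}{2r}.$$

The terms in $v^2$ cancel, leaving $\mathbb E\,\psi\le\beta/(2r)=\gamma/r$. $\square$

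Let $\kappa=\gamma m+r\sqrt{m\ln m}+2$. Given thresholds $\theta_1,\dots,\theta_m$, call a vector $b\in\mathbb R_+^I$ *safe* if

$$\sum_i\psi(b_i,\theta_i)\le\frac{\kappa-2}r.$$

For independent uniform thresholds, Lemma 4 and Hoeffding's inequality show that any fixed vector is unsafe with probability at most $e^{-2\ln m}=m^{-2}$.

**Algorithm 1. Screened Threshold Heuristic**

1. Solve (LP) to obtain $(z,w,\xi)$, and write $w_s=(w_{is})_{i\in I}$. Draw independent uniform thresholds $\theta_i\in[0,1]$.
2. If $\kappa z$ is unsafe, put $b^s_i=\infty$ for all $i$ and $s$. Otherwise, for each class $s$, put $b^s=\kappa w_s$ if this vector is safe and $b^s=\kappa z$ if it is not.
3. Set up class $s$ at supplier $i$ if and only if $b_i^s\ge\theta_i$ and $w_{is}\ge1/(\kappa m)$. Choose every supplier that has a setup.
4. Give each market its cheapest available option, possibly option $0$.

**Proposition 3.** *The expected cost of Algorithm 1 is at most $(1+2/m)\,\kappa\,Z_{LP}$.*

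*Proof.* Fix a market $\omega$. A supplier $i$ is unavailable to it for one of two reasons.

The first is that $w_{is}<1/(\kappa m)$ for some $s\in C(\omega)$. By (2), the values $\xi_{i\omega}$ of these suppliers sum to at most $1/\kappa$.

The second is that $b^s_i<\theta_i$ for some $s\in C(\omega)$. This can happen only if $\kappa z$ is safe. In that case every $b^s$ is safe and satisfies $b^s\ge\kappa w_s$. By (2) and Lemma 4(a),

$$\kappa\xi_{i\omega}\le\min_{s\in C(\omega)}b_i^s\le\sum_{s\in C(\omega)}\psi(b_i^s,\theta_i).$$

Summing over these suppliers and using the safety of the $r$ vectors, their values $\xi_{i\omega}$ total at most $(\kappa-2)/\kappa$.

By (1), the available options carry weight at least $1/\kappa$. The cheapest of them therefore costs at most $\kappa\sum_{i\in I\cup\{0\}}g_{i\omega}\xi_{i\omega}$. This holds for every outcome of the thresholds.

Class $s$ can be set up at $i$ only if $w_{is}\ge1/(\kappa m)$. It then also requires that $\theta_i\le\kappa w_{is}$, or that one of $\kappa w_s$ and $\kappa z$ is unsafe. Its probability is thus at most

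$$\kappa w_{is}+2m^{-2}\le(1+2/m)\kappa w_{is}.$$

Similarly, supplier $i$ can be chosen only if $z_i\ge1/(\kappa m)$. It then also requires that $\theta_i\le\kappa z_i$ or that $\kappa z$ is unsafe, because otherwise $b_i^s\le\kappa z_i<\theta_i$ for all $s$. Its probability is at most $(1+1/m)\kappa z_i$. Adding the three kinds of cost proves the claim. $\square$

Combining Propositions 1–3 with Lemma 3 answers our question.

**Corollary 1.** *For all $m,r\ge1$,*

$$\frac{m}{2+2/\sqrt r}\ \le\ G_r(m)\ \le\ \Big(1+\frac2m\Big)\Big(\frac{m}{2+2/\sqrt r}+r\sqrt{m\ln m}+2\Big).$$

*The same bounds with $r=2$ hold for $G_{RPP}(m)$. In particular, for the RPP with slack capacities, the worst-case ratio of $Z_P$ to $\max_\pi L(\pi)$ is $(1-1/\sqrt2)\,m+O(\sqrt{m\log m})$.*

The improvement over the bound $(m+1)/2$ is asymptotic. With $r=2$ and the error term above, it begins only when $m$ reaches several hundred.

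### 4.2. Suppliers with One Kind of Setup

Say that suppliers are *specialized* if $I$ can be partitioned into $I_1$ and $I_2$ so that $e_{ij}=0$ for all $i\in I_1$ and $d_{ik}=0$ for all $i\in I_2$.

**Proposition 4.** *For the RPP with slack capacities and specialized suppliers, the worst-case ratio $Z_P/Z_{LP}$ is $m/4+O(\sqrt{m\log m})$. A randomized polynomial-time heuristic has this guarantee in expectation.*

*Proof.* For the lower bound, take the instances of Proposition 2 with $r=1$. Regard the classes as products, give each market its own zone with no setup cost, and use the newsvendor data of Lemma 3.

For the upper bound, put $\kappa=m/4+2\sqrt{m\ln m}+2$. Call $b$ safe if

$$\sum_{i\in I_t}b_i\mathbf 1\{b_i<\theta_i\}\le\frac{|I_t|}4+\sqrt{m\ln m}\qquad\text{for }t=1,2.$$

Each summand lies in $[0,1]$ and has mean at most $1/4$, so a fixed vector is unsafe with probability at most $2m^{-2}$. Run Algorithm 1, applying step 3 only to product setups at $I_1$ and lanes at $I_2$. Then make all the remaining setups, which are free, at the chosen suppliers.

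For a market $\omega=(j,k)$, the suppliers that are unavailable for the second reason in the proof of Proposition 3 carry weight at most

$$\frac1\kappa\Big(\sum_{i\in I_1}b_i^k\mathbf 1\{b_i^k<\theta_i\}+\sum_{i\in I_2}b_i^j\mathbf 1\{b_i^j<\theta_i\}\Big)\le\frac{\kappa-2}\kappa.$$

The rest of that proof applies, with $1+4/m$ in place of $1+2/m$. $\square$

## 5. Computational Complexity

For fixed $m$, one can enumerate all sets of chosen suppliers. One might therefore hope to do far better than $Z_{LP}$ by other means. We show that the setups alone rule this out, assuming the Unique Games Conjecture (Khot 2002). A proof of the conjecture was recently announced (OpenAI 2026), but we retain it as an explicit hypothesis. Our reduction follows the long-code pattern of the two papers from which we quote the following facts.

A *unique game* has a vertex set $\mathcal V$, labels $\{1,\dots,R\}$, and constraints $(\nu,\nu',\sigma)$, where $\sigma$ is a permutation of the labels. Labels $\ell$ at $\nu$ and $\ell'$ at $\nu'$ satisfy the constraint if $\ell'=\sigma(\ell)$.

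**Fact 1** (Khot and Regev 2008, section 3). *Under the Unique Games Conjecture, for all $\zeta>0$ and $t\in\mathbb N$ there is an $R$ for which it is NP-hard to distinguish the following cases.*

*Yes: some labeling satisfies all constraints inside a set of at least $(1-\zeta)|\mathcal V|$ vertices.*

*No: it is impossible to choose at least $\zeta|\mathcal V|$ vertices, and at most $t$ labels for each, so that every constraint inside the chosen set is satisfied by some pair of chosen labels.*

The second fact is a consequence of Theorem 3.1 of Dinur et al. (2009). Write $[q]=\{1,\dots,q\}$. For $A\subseteq[q]^R$, call a coordinate *$(d,\eta)$-influential* if its degree-$d$ influence on $\mathbf 1_A$, under the uniform measure, is at least $\eta$. There are at most $d/\eta$ such coordinates, and they do not change when the symbols of $[q]$ are permuted.

**Fact 2.** *Let $\Pi$ be a symmetric stochastic $q\times q$ matrix whose eigenvalues, apart from a simple eigenvalue $1$, have modulus below $1$. For each $\delta>0$ there are $d$ and $\eta>0$, independent of $R$, with the following property. If $A,A'\subseteq[q]^R$ have density at least $\delta$ and no common $(d,\eta)$-influential coordinate, then some $x\in A$ and $y\in A'$ satisfy $\Pi(x_\ell,y_\ell)>0$ for all $\ell$.*

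**Proposition 5.** *Assume the Unique Games Conjecture and fix $m\ge6$. It is NP-hard to approximate the RPP with $m$ suppliers within any constant factor below $\lfloor m/2\rfloor/2$. This holds even with slack capacities, specialized suppliers, and $f=0$.*

*Proof.* Let $q=\lfloor m/2\rfloor$, fix a small $\varepsilon>0$, and put $\delta=\varepsilon2^{-q}$. Define $\Pi$ by $\Pi(q,b)=\Pi(b,q)=1/q$ for all $b\in[q]$, by $\Pi(b,b)=1-1/q$ for $b<q$, and by $0$ elsewhere. Its eigenvalues are $1$ (simple), $1-1/q$, and $0$. Take $d$ and $\eta$ from Fact 2, and apply Fact 1 with $\zeta=\varepsilon4^{-q}$ and $t=\lceil2d/\eta\rceil$.

We build a covering instance. The suppliers form two copies $I_1,I_2$ of $[q]$, plus one unused supplier if $m$ is odd. For each $\nu\in\mathcal V$ and $x\in[q]^R$ there is a product $(\nu,x)$ and a zone $(\nu,x)$. A product setup costs $1/(|\mathcal V|q^R)$ at each supplier in $I_1$, and a zone setup costs the same at each supplier in $I_2$. All other setups are free, and we assume that they are made.

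Take any constraint $(\nu,\nu',\sigma)$, any $x,y\in[q]^R$, and any nonempty $T_1\subseteq I_1$ and $T_2\subseteq I_2$ such that

$$x_\ell\in T_1\ \text{ or }\ y_{\sigma(\ell)}\in T_2\qquad\text{for every }\ell. \tag{6}$$

For each such choice, create a market with product $(\nu,x)$, zone $(\nu',y)$, and list $T_1\cup T_2$. It is served if and only if the product is set up in $T_1$ or the zone is set up in $T_2$.

In the Yes case, suppose that $\nu$ lies in the good set and has label $\ell$. Set up product $(\nu,x)$ at $x_\ell\in I_1$ and zone $(\nu,x)$ at $x_\ell\in I_2$. For the other vertices, make all setups. Markets with both vertices in the good set are served by (6), and the others are served because $T_1$ and $T_2$ are nonempty. The cost is at most $2+2q\zeta\le2(1+\varepsilon)$.

Now suppose that some solution costs at most $(1-\varepsilon)^2q$. For each $\nu$, let $F_\nu\subseteq I_1$ be a smallest set such that at least a fraction $\delta$ of the products $(\nu,x)$ are set up, within $I_1$, at exactly $F_\nu$. Let $A_\nu$ be the set of these $x$. Define $F'_\nu\subseteq I_2$ and $A'_\nu$ in the same way for zones.

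Sets used by a fraction below $\delta$ account for a fraction below $\varepsilon$ in total. The average of $|F_\nu|+|F'_\nu|$ over $\nu$ is therefore at most $(1-\varepsilon)q$. Hence at least $\varepsilon|\mathcal V|$ vertices have $|F_\nu|+|F'_\nu|<q$. At least $\zeta|\mathcal V|$ of them share the same pair $(F,F')$. Choose these vertices, and give each the at most $t$ coordinates that are $(d,\eta)$-influential for $A_\nu$ or $A'_\nu$.

Suppose that a constraint $(\nu,\nu',\sigma)$ between chosen vertices is not satisfied by any pair of these labels. Since $|F|+|F'|<q$, there are permutations $\varphi,\varphi'$ of $[q]$ such that $\varphi(F)$, $\varphi'(F')$, and $\{q\}$ are pairwise disjoint. Then $\Pi$ vanishes on $\varphi(F)\times\varphi'(F')$. Apply Fact 2 to

$$\{(\varphi(x_\ell))_\ell:x\in A_\nu\}\qquad\text{and}\qquad\{(\varphi'(y_{\sigma(\ell)}))_\ell:y\in A'_{\nu'}\}.$$

We obtain $x\in A_\nu$ and $y\in A'_{\nu'}$ for which (6) holds with $T_1=I_1\setminus F$ and $T_2=I_2\setminus F'$. The corresponding market is unserved, a contradiction. So all constraints between chosen vertices are satisfied, and the game is not a No instance.

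Finally, apply Lemma 3, which keeps the suppliers specialized. Yes instances give an RPP cost of at most $2(1+\varepsilon)$, and No instances give at least $(1-\varepsilon)^3q$. The ratio tends to $q/2$ as $\varepsilon\to0$. $\square$

Under the conjecture, and unless NP = RP, the best polynomial-time guarantee for the RPP with slack capacities thus lies between $(1/4-o(1))m$ and $(1-1/\sqrt2+o(1))m$. For specialized suppliers, Propositions 4 and 5 determine it as $(1/4+o(1))m$.

## 6. Conclusions

We studied the error of decomposing the RPP by supplier when capacities are slack. The best bound of this kind is the value of a linear program, and its worst-case ratio is $(1-1/\sqrt2+o(1))m$. With a fixed number $r$ of setups per delivery, the constant is $1/(2+2/\sqrt r)$. The heuristic that attains it lets each product and each zone check its own setups against common random thresholds.

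These are worst-case statements. By the logarithmic bound of Chekuri and Ene (2011), instances with a ratio linear in $m$ must have exponentially many markets. Our results are therefore consistent with the small gaps that Georgiadis and Rajaram (2013) observe on realistic data.

Three questions remain open. First, we have not determined the approximation threshold when suppliers charge both kinds of setup. Beating $1-1/\sqrt2$ would require a bound that links the suppliers of a product or zone, since Proposition 1 covers all prices. Second, we do not know whether the error term in Corollary 1 can be reduced to a constant, which would matter for short supplier lists. Third, it would be useful to know what guarantee is possible when capacities bind but may be exceeded by a small margin.
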